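# 1 The price of positive definiteness in homology detection

Claude

*Autonomous unpublished manuscript*

Kernels built from sequence alignments recognize homologous sequences very accurately, but their Gram matrices are almost diagonal. We prove that no kernel can have the first property without the second. In a standard probabilistic model of substitutions and gaps, every positive definite kernel that separates homologous from unrelated sequences with exponentially small error is, on typical pairs, constant up to exponentially small terms. We then determine what is gained by giving up some accuracy. For sequences of length $n$ and false positive rate $\exp(-n^\alpha)$, with $1-2^{1-d}<\alpha<1-2^{-d}$, the best possible gap between the kernel values of homologous and unrelated pairs is exactly $r^d$, where $r$ is an explicit constant of the model. A new family of multiscale kernels attains it.

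## 1.1 Introduction

Vert et al. (2004) turned local alignment into a positive definite kernel by summing the exponentiated scores of all alignments, using the convolutions of Haussler (1999). They found that this local alignment (LA) kernel is *diagonally dominant*: even for homologous sequences, $k(x,y)$ is smaller than $k(x,x)$ by many orders of magnitude. Their good results in homology detection came from its logarithm, which is not a kernel and must be repaired on each training set.

Other remedies have been proposed, from the nonlinear rescalings of Schölkopf et al. (2002) to the modified alignment kernels of Amin et al. (2025). They leave a basic question open. Is diagonal dominance a defect of particular constructions, or the cost of being both positive definite and as accurate as alignment? The question concerns every method that maps sequences to vectors and compares them by a cosine, including learned embeddings.

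Known obstructions do not answer it. Edit distance is not negative definite (Cortes et al., 2004) and cannot be embedded in $\ell_1$ with bounded distortion (Khot and Naor, 2006), but the optimal distortion is subpolynomial (OpenAI, 2026). Approximating the longest common subsequence of two permutations by a bounded inner product costs a nearly linear factor (Yang, 2027). These results ask for a given score to be reproduced on all inputs, and the losses are at most polynomial. They do not exclude a kernel that works well on typical sequences.

We answer the question for random sequences, with no restriction on the form, dimension or computational cost of the kernel. Exponential accuracy, which the LA kernel has, forces exponential diagonal dominance. On the other hand, for every $\alpha<1$ there is a kernel with false positive rate $\exp(-n^\alpha)$ whose values on homologous pairs stay bounded away from zero. The optimal gap is a step function of $\alpha$, with jumps at $1/2, 3/4, 7/8,\dots$

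Section 1.2 presents the model. Section 1.3 states the impossibility theorem, and section 1.4 gives the optimal kernels. Section 1.5 returns to the LA kernel and its logarithm. The longer proofs are in the appendices.

## 1.2 Homology and Margin

### 1.2.1 Basic Notations

We fix a finite alphabet $\mathcal A$ and write $[n]=\{1,\dots,n\}$. A *kernel* on $\mathcal A^n$ is a function $k(x,y)=\langle\phi(x),\phi(y)\rangle$, where $\phi$ takes values in a Euclidean space. It is *normalized* if $k(x,x)\le1$ for all $x$.

Substitutions are described by a positive distribution $q$ on $\mathcal A$ and a symmetric positive semidefinite matrix $\sigma$ of odds ratios. We assume that $\sigma$ has positive entries, is not constant, and satisfies $\sum_{a'}q(a')\sigma(a,a')=1$ for all $a$. By the spectral and Perron-Frobenius theorems,
$$\sigma(a,a')=\sum_{b=0}^{|\mathcal A|-1}\lambda_be_b(a)e_b(a'),\qquad 1=\lambda_0>\lambda_1\ge\lambda_2\ge\dots\ge0,$$
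where $(e_b)$ is an orthonormal basis of $L^2(q)$ and $e_0=1$. We put $\lambda=\lambda_1>0$.

Gaps are described by a distribution $\nu$ on $\{1,2,\dots\}$, the law of the distance between consecutive aligned positions. We assume that $\nu(1)\nu(2)>0$ and that $\nu$ has a finite exponential moment. Its mean is denoted $1/\mu$, so $\mu$ is the proportion of aligned letters. We set
$$r=\lambda\mu .$$
All constants below may depend on $q$, $\sigma$ and $\nu$.

### 1.2.2 A Model of Homology

**Definition 1.1** *Let $(I_h)$ and $(J_h)$ be independent random walks from $0$ with step law $\nu$. Given integers $i_0,j_0\ge0$ and $0\le L\le\infty$, draw two infinite strings as follows. The aligned pairs $(x_{i_0+I_h},y_{j_0+J_h})$, $1\le h\le L$, have law $q(a)q(a')\sigma(a,a')$. The other letters have law $q$, and all these draws are independent.*

*A* local model *is the law of the two prefixes of length $n$, or any mixture of such laws over $(i_0,j_0,L)$. The* anchored model *is the case $i_0=j_0=0$, $L=\infty$.*

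Unless stated otherwise, $P$ is the anchored model. Unrelated pairs have law $Q=q^n\otimes q^n$. In every model each string alone has law $q^n$, and the event $x=y$ is exponentially unlikely. If $\nu$ is geometric on $\{2,3,\dots\}$, we obtain a pair hidden Markov model with affine gap penalties (Durbin et al., 1998).

### 1.2.3 Can an Accurate Kernel Have a Large Margin?

**Definition 1.2** *Normalized kernels $k_n$ on $\mathcal A^n$ have* margin $\gamma_n>0$ at level $p_n$ *if there are thresholds $\theta_n$ such that*
$$Q(k_n>\theta_n)\le p_n\ \text{ for large } n,\qquad P(k_n\ge\theta_n+\gamma_n)\to1 .$$

Without gaps, accuracy and margin are compatible. By Hoeffding's inequality, the cosine between the vectors $(e_1(x_i))_i$ and $(e_1(y_i))_i$ then has any margin $\gamma<\lambda$ at some level $e^{-cn}$. We now show that gaps destroy this property, however rare they are.

## 1.3 Diagonal Dominance Is Unavoidable

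**Theorem 1.3** *For every $c>0$ there is $c'>0$ such that the following holds for all large $n$ and every local model $P$. If $k$ is a normalized kernel, $|\theta|\le1$ and $Q(k>\theta)\le e^{-cn}$, then*
$$P\big(k<\theta+e^{-c'n}\big)\ge\frac{(1-\lambda)^2}{6},\tag{1.1}$$
$$\mathbb E_P|k-\theta|+\mathbb E_Q|k-\theta|\le\frac5{1-\lambda}P(k\le\theta)+e^{-c'n}.\tag{1.2}$$
*In particular, every margin at level $e^{-cn}$ is exponentially small.*

This gives diagonal dominance in its usual sense.

**Corollary 1.4** *For every $c>0$ there is $c'>0$ such that the following holds for all large $n$ and every local model $P$. Let $k$ be a kernel with unit diagonal such that $Q(k>\theta)$ and $P(k\le\theta)$ are at most $e^{-cn}$. Then, with probability at least $1-e^{-c'n}$ under each of $P$ and $Q$,*
$$|k(x,y)-\theta|\le e^{-c'n}\,\big(k(x,x)-\theta\big).$$

**Proof** We have $\theta<1$. The function $\exp\big(\frac{k-1}{1-\theta}\big)=e^{-1}\exp\big(\frac{k-\theta}{1-\theta}\big)$ is a normalized kernel, and it exceeds $e^{-1}$ exactly when $k>\theta$. Apply (1.2) to it, and then Markov's inequality. ■

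Consider a sample of subexponential size in which each pair is homologous or unrelated. By a union bound, its Gram matrix is, with high probability, a constant matrix plus a multiple of the identity, up to an exponentially smaller remainder.

Theorem 1.3 is deduced in appendix C from the following comparison, proved in appendix B. It provides pairs of sequences that share very little information, and that every kernel finds at least as similar on average as homologous pairs.

**Theorem 1.5** *Let $c>0$ and $\lambda<\kappa<1$. There is $c'>0$ such that, for all large $n$ and every local model $P$, some law $P'$ on $\mathcal A^n\times\mathcal A^n$ has the following properties.*

1. *The two strings have law $q^n$, and are independent and identically distributed given an auxiliary variable.*
2. *$P'(H)\le e^{cn}Q(H)+e^{-c'n}$ for every set $H$.*
3. *$\mathbb E_Pk\le\kappa\,\mathbb E_{P'}k+(1-\kappa)\,\mathbb E_Qk$ for every kernel $k$.*

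To build $P'$, we cut a string into long blocks and copy a small fraction of them. The other blocks are redrawn, keeping only certain counts of gapped words. The main work is to show that these counts have low entropy and capture every feature that survives substitutions and gaps.

This is a description of noise-stable functions in the spirit of Benjamini et al. (1999). We pass from one block to many by a positive tensor expansion, a device also used in the hashing bounds of O'Donnell et al. (2014).

## 1.4 Multiscale Kernels

An *$m$-tuple* is a list of positions $i=(i_1<\dots<i_m)$. Its *spacings* are $t_1=i_1$ and $t_j=i_j-i_{j-1}$ for $j\ge2$.

Gaps change a spacing $t$ by about $\sqrt t$. One letter can therefore be located to within about $n^{1/2}$, which gives $n^{1/2}$ stable features. A second letter within distance $n^{1/2}$ can be located relative to the first to within $n^{1/4}$, which multiplies the number of features by $n^{1/4}$, and so on. Each additional letter multiplies the signal by $r$.

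**Definition 1.6** *Let $w_1,\dots,w_m$ and $N_1,\dots,N_m$ be positive integers such that*
$$N_{j+1}w_{j+1}\le w_j\quad(j<m),\qquad\sum_jN_jw_j\le n.\tag{1.3}$$
*A* box *is a set of $m$-tuples of the form $\{i:(a_j-1)w_j<t_j\le a_jw_j\text{ for all }j\}$, with $a_j\in[N_j]$. There are $N=\prod N_j\le n$ boxes, each of size $W=\prod w_j$. For a box $C$ and a position $z$, put*
$$\Gamma_{z,C}(x)=\frac1{\sqrt W}\sum_{i\in C,\ i_m=z}\ \prod_{j<m}e_1(x_{i_j}),\qquad\Phi_C(x)=\sum_ze_1(x_z)\Gamma_{z,C}(x).$$
*Let $\phi(x)=\Phi(x)/\|\Phi(x)\|$ if $\|\Phi(x)\|^2\ge N/2$ and the matrix $\Gamma(x)$ has operator norm at most $(\ln n)^{m+1}$. Otherwise let $\phi(x)=0$. The* multiscale kernel *is $\langle\phi(x),\phi(y)\rangle$.*

*The kernel of* depth $d$ *is given by $m=d$ and*
$$w_0=\lfloor n/d\rfloor,\qquad w_j=\lceil\sqrt{w_{j-1}}\,\ln^2n\rceil,\qquad N_j=\lfloor w_{j-1}/w_j\rfloor.\tag{1.4}$$

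For fixed $d$, the vector $\phi(x)$ has dimension at most $n^{1-2^{-d}}$ and is computable in polynomial time. Its coordinates are weighted counts of subsequences, as in Lodhi et al. (2002). Depth one is essentially the block test of Holden et al. (2018). Recovering information lost by averaging through further layers is also the principle of scattering transforms (Mallat, 2012).

**Theorem 1.7** *Let $d\ge1$ and $1-2^{1-d}<\alpha<1-2^{-d}$. At level $\exp(-n^\alpha)$:*

1. *the multiscale kernel of depth $d$ has every constant margin $\gamma<r^d$;*
2. *no sequence of normalized kernels has a constant margin $\gamma>r^d$.*

The best margin is thus $r$ for $\alpha<1/2$, then $r^2$ for $1/2<\alpha<3/4$, and so on. One more letter gives a kernel that detects a homologous segment at an unknown location.

**Proposition 1.8** *Let $d\ge1$, $0<\alpha<1-2^{-d}$ and $0<\tau<1$. A single sequence of multiscale kernels has every margin $\gamma<\tau r^{d+1}$ at level $\exp(-n^\alpha)$, in all local models with $i_0,j_0\le(1-\tau)n$ and $L=\lfloor\mu\tau n\rfloor$.*

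Both results are proved in appendix D.

## 1.5 Consequences for Local Alignment Kernels

Give an aligned pair the score $\ln(\nu(1)^2\sigma(a,a'))$, and charge $\ln(\nu(1)/\nu(l+1))$ for a gap of $l$ letters. The LA kernel of Vert et al. (2004) with these parameters and $\beta=1$ is
$$k_{LA}(x,y)=1+\nu(1)^2\sum_{m\ge1}\sum_{i,i'}\ \prod_{j=1}^m\sigma(x_{i_j},y_{i'_j})\prod_{j=2}^m\nu(t_j)\nu(t'_j),\tag{1.5}$$
where $i$ and $i'$ are $m$-tuples in $[n]$ with spacings $t$ and $t'$.

**Proposition 1.9** *There is $c_0>0$ such that, for large $n$,*
$$Q(k_{LA}>e^{2c_0n})\le e^{-c_0n},\qquad P(k_{LA}<e^{3c_0n})\le e^{-c_0n}.$$

The proof is a coarse-graining argument of a kind familiar for directed polymers (Comets and Vargas, 2006). Jeong and Pernice (2026) prove a related separation for the deletion channel.

**Proof** By theorem 1.7, for every large $B$ there is a set $R$ of pairs of words of length $B$ with $Q(R)\le\exp(-B^{1/3})$ and $P(R)\ge3/4$. Let $m=\lfloor\mu n/(4B)\rfloor$. Let $H$ be the event that $x$ and $y$ each contain $m$ disjoint substrings of length $B$ which, taken from left to right, form $m$ pairs in $R$. Then
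$$Q(H)\le\big((en/m)^2\exp(-B^{1/3})\big)^m,$$
which is exponentially small if $B$ is fixed large enough.

Under $P$, the words of length $B$ that follow positions $I_{jB}$ and $J_{jB}$, for $0\le j<2m$, form disjoint independent pairs from the anchored model of length $B$. Outside an event of exponentially small probability, they lie within the first $n$ letters and at least $m$ of them belong to $R$. Hence $Q(H)$ and $1-P(H)$ are at most $e^{-5c_0n}$ for some $c_0>0$.

Summing over the possible lists of aligned pairs in $[n]^2$ shows that $dP/dQ\le\nu(1)^{-2}k_{LA}$. Therefore
$$P(k_{LA}<e^{3c_0n})\le1-P(H)+\nu(1)^{-2}e^{3c_0n}Q(H)\le e^{-c_0n}.$$
Finally, for every fixed $x$, the mean of (1.5) over $y\sim q^n$ is at most $1+n^3$. Markov's inequality gives the other bound. ■

Since $k_{LA}\le(1+n^3)(\max\sigma)^n$, dividing $k_{LA}$ by its maximum gives margin $e^{-O(n)}$ at level $e^{-c_0n}$. So the exponential order in theorem 1.3 is sharp, and the LA kernel attains it. It also follows that its logarithm has no good positive definite substitute.

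**Corollary 1.10** *There is $c'>0$ such that, for large $n$, every kernel $k$ on $\mathcal A^n$ with $|k-\ln k_{LA}|\le c_0n/4$ off the diagonal satisfies $\max_xk(x,x)\ge e^{c'n}$.*

**Proof** We have $P(k\ge11c_0n/4)\to1$, while $Q(k>9c_0n/4)$ is exponentially small. Apply (1.1) to $k/\max_xk(x,x)$. ■

In particular, a diagonal shift that makes $\ln k_{LA}$ positive definite on all of $\mathcal A^n$ must be exponentially large.

The exponential loss comes from positive definiteness, and not merely from the use of inner products. Advantages of using two different feature maps are known in other settings (Neyshabur et al., 2014), and here the advantage is exponential.

**Proposition 1.11** *There are $c,C>0$ and maps $\phi,\psi$ from $\mathcal A^n$ to a Euclidean unit ball such that $\langle\phi(x),\psi(y)\rangle$ has margin $n^{-C}$ at level $e^{-cn}$.*

**Proof** Let $l=\lceil c_0^{-1}\ln n\rceil$, and call two words of length $l$ *related* if their LA kernel is at least $n^3$. Let $V(x)$ be the set of words of length $2l$ that have a substring related to a substring of $x$. By the bound on the mean of (1.5), for every $x$,
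$$q^{2l}(V(x))\le2nl(1+l^3)/n^3\le1/n.$$
Cut $m=\lfloor n/(4l)\rfloor$ consecutive words of length $2l$ from the start of $y$, and let $s(x,y)$ be the fraction of them that lie in $V(x)$. Then $Q(s>1/2)\le2^mn^{-m/2}\le e^{-cn}$ for some $c>0$.

Under $P$, fix one of these words, and let $J_h$ be the first aligned position at or after its start. With probability $1-o(1)$, uniformly in the word, $J_h$ is among its first $l$ positions and $I_h\le n-l$. The next $l$ letters of the two strings follow the anchored model, so they are related with probability $1-o(1)$ by proposition 1.9. Thus $s\to1$ in probability.

Take for $\phi(x)$ the indicator vector of $V(x)$ divided by $|\mathcal A|^l$, and for $\psi(y)$ the empirical distribution of the $m$ words. Their inner product is $|\mathcal A|^{-l}s(x,y)$. ■

## 1.6 Discussion and Conclusion

Exponentially small margins result from three things together: gaps, positive definiteness, and an exponentially small false positive rate. Removing any one of them removes the phenomenon, by section 1.2.3, proposition 1.11 and theorem 1.7 respectively. In this sense, leaving the class of kernels by taking a logarithm was a necessary step in Vert et al. (2004). Within that class, multiscale kernels give the best possible compromise.

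These results are asymptotic, and the constants in the proofs are poor. They assume independent background letters and concern the comparison of pairs, so they do not predict the error of a trained classifier on a particular set of proteins. We have not determined the best margin at the jump points $\alpha=1-2^{-d}$, at levels $\exp(-n^{1-o(1)})$ that are not exponentially small, or in the setting of proposition 1.8.

## Appendix A: Features That Survive Gaps

Let $\nu_h(t)=\Pr(I_h=t)$. For $s,t\ge1$, define
$$u(s,t)=\sum_{h\ge1}\nu_h(s)\nu_h(t),\qquad v(t)=\sum_{h\ge1}\nu_h(t)=\sum_su(s,t).$$
We have $0<v(t)\le1$, and $v(t)\to\mu$ by the renewal theorem. Hence $v_*=\inf_tv(t)>0$. For two $m$-tuples, let $U_m(i',i)=\prod_ju(t'_j,t_j)$. This is the probability that $i'$ is aligned to $i$. The row and column sums of $U_m$ are at most $1$.

For a tuple $i$ and labels $b=(b_1,\dots,b_m)$, put $\chi_{i,b}(x)=\prod_je_{b_j}(x_{i_j})$ and $\lambda_b=\prod_j\lambda_{b_j}$. The functions $\chi_{i,b}$ with all labels nonzero, together with $1$, form an orthonormal basis of $L^2(q^n)$. Write $\hat f_b(i)$ for the coefficients of $f$ in this basis.

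Given the alignment, $\chi_{i',b'}(x)\chi_{i,b}(y)$ has mean $\lambda_b$ if $i'$ is aligned to $i$ and $b'=b$, and mean $0$ otherwise. Therefore
$$\mathbb E_P[f(x)g(y)]=\mathbb Ef\,\mathbb Eg+\sum_{m\ge1}\sum_b\lambda_b\langle\hat f_b,U_m\hat g_b\rangle.\tag{1.6}$$

We will use Schur's test. If a matrix $A$ has absolute row sums $R_i$, the Cauchy-Schwarz inequality gives
$$\|Af\|^2\le\sum_jf_j^2\sum_i|A_{ij}|R_i.\tag{1.7}$$
In particular, $\|A\|^2$ is at most the largest absolute row sum times the largest absolute column sum.

**Lemma 1.12** *As $t\to\infty$,*
$$\sup_su(s,t)=O(t^{-1/2}),\qquad\sum_s|u(s,t+1)-u(s,t)|=O(t^{-1/2}\ln t),\qquad\sum_su(s,t)v(s)\to\mu^2.$$

**Proof** Since $\nu(1)\nu(2)>0$, the characteristic function of $\nu$ has modulus at most $e^{-c\omega^2}$ for $|\omega|\le\pi$. Fourier inversion gives $\nu_h(t)=O(h^{-1/2})$ and $|\nu_h(t+1)-\nu_h(t)|=O(h^{-1})$.

Only indices $h\le t+1$ contribute to $\sum_h(\nu_h(t)+\nu_h(t+1))$. By Bernstein's inequality, those with $|h-\mu t|>\sqrt t\ln t$ contribute $O(t^{-2})$. Thus
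$$\sup_h\nu_h(t)=O(t^{-1/2}),\qquad\sum_h|\nu_h(t+1)-\nu_h(t)|=O(t^{-1/2}\ln t).$$
These two quantities bound the first two in the statement. For the third, the measure $u(\cdot,t)$ has total mass $v(t)\to\mu$, its mass on any finite set tends to $0$, and $v(s)\to\mu$. ■

A *pattern* is a nonempty set of tuples in $[n]$ with a common number of positions, called its order. Given a family of patterns, a *cell* is a Cartesian product of patterns from the family, all of whose elements are increasing tuples. The next lemma underlies both impossibility results.

**Lemma 1.13** *Let $d\ge1$ and $\eta>0$. There is $D$ such that, for all large $n$, some family of at most $n^{1-2^{1-d}+\eta}$ patterns of order at most $D$ has the following property. For every $m\ge1$, every function $f$ on the $m$-tuples in $[n]$ that sums to zero over each cell of $m$-tuples satisfies*
$$\lambda^m\|U_mf\|\le(r^d+\eta)\|f\|.$$

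**Proof** Choose $D$ with $\lambda^D\le r^d$. Since $\|U_m\|\le1$, we may assume $m\le D$. Let $\varepsilon=2^{1-d}$, and define the thresholds
$$n_0=\lfloor\ln n\rfloor,\qquad n_j=\lfloor n^{2^j\varepsilon}\rfloor\quad(1\le j\le d).$$
A spacing $t$ has *class* $0$ if $t\le n_0$, and class $j$ if $n_{j-1}<t\le n_j$. The *type* of a tuple is the list of the classes of its spacings. The number of types is bounded independently of $n$. A tuple is *high* if at least $d$ of its spacings have positive class, and *low* otherwise.

*The patterns.* Cut $[n]$ from left to right into *bins*. A bin starting at $t$ has length $\max(1,\lfloor\sqrt t/\ln^3n\rfloor)$, and is shortened if necessary to stay within one class and within $[n]$. Then $O(\sqrt t\ln^3n)$ bins meet $[1,t]$.

Let $i$ be low, and let $c_1\le\dots\le c_p$ be its positive classes in sorted order, so that $p\le d-1$. Let $j$ be the first index with $c_j>j$, or $j=p+1$ if there is none. Call a spacing *long* if it exceeds $n_j$, and *short* otherwise. The short spacings of positive class have classes $c_1,\dots,c_{j-1}$, and $c_l\le l$ for each $l<j$. Cut $[n]$ into *windows* of length $w=\lfloor\sqrt{n_j}/\ln^3n\rfloor$, the last one possibly shorter.

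Break $i$ into pieces at its long spacings. Describe each piece by the bins of its internal spacings and the window of its first position. If $t_1$ is short, use the bin of $t_1$ in place of the window for the first piece. The pattern of a piece is the set of all tuples in $[n]$ that fit its description. Our family consists of all patterns obtained in this way.

Up to a power of $\ln n$, the number of patterns arising from one type is at most
$$\frac n{\sqrt{n_j}}\prod_{l=1}^{j-1}\sqrt{n_l}=O\big(n^{1-2^{j-1}\varepsilon+(2^{j-1}-1)\varepsilon}\big)=O(n^{1-\varepsilon}).$$
So the family has the required size.

*The cells.* Let $C(i)$ be the product of the patterns of the pieces of $i$. In passing from $i$ to another element of $C(i)$, short spacings stay in their bins, which have length at most $w$. Positions therefore move by at most $Dw$, and long spacings by at most $2Dw=o(n_j)$. Hence all elements of $C(i)$ are increasing, and $C(i)$ is a cell.

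Call a low tuple $i$ *regular* if all elements of $C(i)$ have its type, and *irregular* otherwise. If $i$ is regular and $i'\in C(i)$, then $i'$ is broken in the same places and its pieces have the same descriptions, so $C(i')=C(i)$. The regular tuples are thus partitioned into cells. We now split $f$ into its high, irregular and regular parts.

*High part.* For a high tuple $i$, the inner sum in (1.7) for the matrix $U_m$ is at most
$$\prod_l\sum_su(s,t_l)v(s)\le\mu^{2d}+o(1),$$
by lemma 1.12. High tuples exist only if $m\ge d$. Hence $\lambda^m\|U_mf_{\rm high}\|\le(r^d+o(1))\|f\|$.

*Irregular part.* An irregular tuple has a spacing in the set
$$Z=\bigcup_{l=1}^d\big\{t:|t-n_l|\le2D\sqrt{n_l}/\ln^3n\big\}.$$
By lemma 1.12, $\sup_s\sum_{t\in Z}u(s,t)=o(1)$. The restriction of $U_m$ to irregular columns therefore has row sums $o(1)$ and column sums at most $1$. Its norm is $o(1)$.

*Regular part.* For two tuples in one regular cell, corresponding spacings $t,t'$ satisfy $|t-t'|=O(\sqrt t/\ln^3n)$. By lemma 1.12, the two columns of $U_m$ are at $\ell_1$ distance $O(\ln^{-2}n)$.

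Subtract from each regular column the average of the columns of its cell. This does not change $U_mf_{\rm reg}$, because $f$ sums to zero on the cell. The new matrix has absolute column sums $o(1)$ and absolute row sums at most $2$, so its norm is $o(1)$. Adding the three bounds proves the lemma. ■

The *counts* of a string $x$ are the numbers of tuples $i$ in a given pattern for which $x_{i_1}x_{i_2}\cdots$ is a given word. The list of all counts takes at most
$$\exp\big(O(n^{1-2^{1-d}+\eta}\ln n)\big)\tag{1.8}$$
values. The sum of $\chi_{i,b}(x)$ over a cell is a product of sums over patterns, so it is a function of the counts.

## Appendix B: Proof of Theorem 1.5

We begin with the anchored model. Let $B$ be a large integer, and let $M$ be uniform on $[B]$ and independent of everything else. A *block* is the pair of words
$$X=x_1\cdots x_{I_M},\qquad Y=y_1\cdots y_{J_M}.$$
Concatenating independent blocks reproduces the anchored model. The length $\ell$ of $X$ has law $\omega(\ell)=B^{-1}\sum_{h\le B}\nu_h(\ell)$, and given $\ell$ its letters are independent with law $q$.

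On the $L^2$ space of $X$, define the contraction $T$ by $\langle f,Tg\rangle=\mathbb E[f(X)g(Y)]$. Let $\Pi_0$ be conditional expectation given the length.

Expand $f$, on words of length $\ell$, in the functions $\chi_{i,b}$ with $i_m=\ell$. Here $b_1,\dots,b_{m-1}$ are nonzero, but $b_m$ may be zero. Then $\|f\|^2=\sum\omega(i_m)\hat f_b(i)^2$. The last letters of $X$ and $Y$ are aligned to each other, so the argument for (1.6) gives
$$\langle f,Tf\rangle=\frac1B\sum_{m,b}\lambda_b\sum_{h_1+\dots+h_m\le B}\Big(\sum_i\hat f_b(i)\prod_j\nu_{h_j}(t_j)\Big)^2,\tag{1.9}$$
where all $h_j\ge1$. Thus $T$ is positive semidefinite. It commutes with $\Pi_0$, which retains exactly the terms with $m=1$ and $b_1=0$.

We also have
$$\langle f,Tf\rangle\le\lambda\|f\|^2\quad\text{if }\Pi_0f=0.\tag{1.10}$$
Indeed, $\lambda_b\le\lambda$ in all remaining terms. Apply Jensen's inequality to each square in (1.9), and use $B^{-1}\sum_{h_1+\dots+h_m\le B}\prod_j\nu_{h_j}(t_j)\le\omega(i_m)$.

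**Lemma 1.14** *Let $0<\delta<1$ and $\rho>0$. For all large $B$ there is a function $F(X)$, which determines the length of $X$, such that:*

1. *$\langle f,Tf\rangle\le\rho\|f\|^2$ whenever $\mathbb E[f\mid F]=0$;*
2. *the conditional entropy of $F$ given $\ell$ is at most $3\delta\ln|\mathcal A|\,\mathbb E\ell$.*

**Proof** Choose $d$ and $\eta<2^{1-d}$ such that $2(r^d+\eta)\le\rho\lambda v_*$. Let $B'=\lfloor(1-\delta)B/\mu\rfloor$, and take the patterns of lemma 1.13 for length $B'$.

If $\ell>B'$, let $F(X)=X$. Otherwise let $F(X)$ consist of $\ell$, the counts restricted to tuples in $[\ell]$, and the counts restricted to tuples that end at $\ell$.

As $B\to\infty$, the variable $\mu\ell/B$ converges in law to a uniform variable on $[0,1]$, and is uniformly integrable. So $\mathbb E[\ell\,1_{\ell>B'}]\le2\delta\,\mathbb E\ell$ for large $B$. By (1.8), the lengths $\ell\le B'$ contribute $o(B)$ to the conditional entropy. This proves the second claim.

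Suppose that $\mathbb E[f\mid F]=0$. Then $f$ vanishes on words longer than $B'$. Fix $\ell\le B'$ and a cell, and consider the sum of $\chi_{i,b}(X)$ over the tuples of the cell that end at $\ell$. If there is such a tuple, all patterns of the cell except the last lie in $[\ell]$. The sum is then a product of sums over patterns, the last restricted to tuples ending at $\ell$. On words of length $\ell$ it is therefore a function of $F$.

It follows that $\hat f_b$ sums to zero over these tuples. Summing over $\ell$, we see that $\hat f_b$ sums to zero over every cell. Drop the constraint on $h_1+\dots+h_m$ in (1.9), use $\lambda_b\le\lambda^{m-1}$, and apply lemma 1.13:
$$\langle f,Tf\rangle\le\frac1B\sum_{m,b}\lambda^{m-1}\langle\hat f_b,U_m\hat f_b\rangle\le\frac{r^d+\eta}{\lambda B}\sum_{m,b,i}\hat f_b(i)^2.$$
For $\ell\le B'$ and large $B$, we have $B\omega(\ell)\ge v(\ell)-\Pr(I_{B+1}\le B')\ge v_*/2$. The right-hand side is thus at most $\rho\|f\|^2$. ■

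*Construction of $P'$.* Take
$$\delta=\min\Big(\frac12,\frac c{16\ln|\mathcal A|}\Big),\qquad\rho=\delta(\kappa-\lambda).$$
Fix $B$ and $F$ as in lemma 1.14, with $\mathbb E\ell\ge4$. Let $\Pi$ be conditional expectation given $F$.

Given $X$, put $X'=X$ with probability $\delta$. Otherwise draw $X'$ independently from the law of $X$ given $F$. The operator of the pair $(X,X')$ is $T'=(1-\delta)\Pi+\delta\,\mathrm{Id}$. Concatenate $n$ independent copies of this pair, and let $P'$ be the law of the two prefixes of length $n$.

Property 1 holds. The auxiliary variable lists the coin tosses, the copied blocks, and the values of $F$ on the other blocks.

*Property 3.* If $\Pi_0f=0$, then (1.10), lemma 1.14 and the Cauchy-Schwarz inequality give
$$\langle f,Tf\rangle\le\big(\sqrt\lambda\|\Pi f\|+\sqrt\rho\|f-\Pi f\|\big)^2\le\Big(\lambda+\frac\rho\delta\Big)\big(\|\Pi f\|^2+\delta\|f-\Pi f\|^2\big)=\kappa\langle f,T'f\rangle.$$
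Hence $0\preceq T\preceq\Pi_0+\kappa(T'-\Pi_0)$. Tensor powers preserve the order of positive semidefinite operators, so
$$T^{\otimes n}\preceq\big(\Pi_0+\kappa(T'-\Pi_0)\big)^{\otimes n}\preceq(1-\kappa)\Pi_0^{\otimes n}+\kappa\,T'^{\otimes n}.$$
For the second inequality, expand the middle power. All terms are positive semidefinite, and each term except $\Pi_0^{\otimes n}$ carries at least one factor $\kappa$.

Write $k=\langle\phi,\phi\rangle$, and regard each coordinate of $\phi$ as a function of $n$ blocks. Summed over these coordinates, the quadratic forms of $T^{\otimes n}$, $\Pi_0^{\otimes n}$ and $T'^{\otimes n}$ are $\mathbb E_Pk$, $\mathbb E_Qk$ and $\mathbb E_{P'}k$. This proves property 3.

*Property 2.* Given its common length $\ell$, the pair $(X,X')$ has density
$$Z=(1-\delta)\frac{1_{F(X)=F(X')}}{q^\ell(F=F(X))}+\delta\frac{1_{X=X'}}{q^\ell(X)}$$
with respect to $q^\ell\otimes q^\ell$. By convexity of relative entropy, $\mathbb E\ln Z$ is at most the entropy of $F$ given $\ell$ plus $\delta$ times the entropy of $X$ given $\ell$. Thus
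$$\mathbb E\ln Z\le4\delta\ln|\mathcal A|\,\mathbb E\ell\le c\,\mathbb E\ell/4.$$
Almost surely $\ln(1-\delta)\le\ln Z\le\ell\ln(1/\min q)$, so $\ln Z$ has a finite exponential moment.

Consider the first $\lceil2n/\mathbb E\ell\rceil$ blocks. By Cramér's theorem, outside an event of probability $e^{-c'n}$, they cover $n$ letters and the product of their densities is at most $e^{cn}$. Under the reference law, given lengths that cover $n$ letters, the two prefixes have law $Q$. Property 2 follows.

*Local models.* The three properties are preserved by mixtures, so we fix $(i_0,j_0,L)$. Let $\phi_a(x)$ be the mean value of $\phi$ on the string obtained by prepending $a$ random letters to $x$ and truncating to length $n$. Then $\mathbb E_Pk=\mathcal B_L(\phi_{i_0},\phi_{j_0})$, where $\mathcal B_L$ is the bilinear form (1.6), summed over coordinates, with $U_m(i',i)$ replaced by
$$\sum_{h_1+\dots+h_m\le L}\ \prod_j\nu_{h_j}(t'_j)\nu_{h_j}(t_j).$$
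Each summand is a positive semidefinite matrix. Hence $0\preceq\mathcal B_L\preceq\mathcal B_\infty$, and
$$\mathbb E_Pk\le\tfrac12\mathcal B_\infty(\phi_{i_0},\phi_{i_0})+\tfrac12\mathcal B_\infty(\phi_{j_0},\phi_{j_0}).$$

Define the new $P'$ as follows. Draw a pair from the anchored $P'$, choose $a\in\{i_0,j_0\}$ by a fair coin, prepend $a$ independent letters to each string, and truncate. Property 1 is clear. Property 3 follows from the anchored case applied to $\phi_{i_0}$ and $\phi_{j_0}$. Property 2 is inherited, because it extends from sets to functions with values in $[0,1]$ and our random operation sends $Q$ to $Q$. ■

## Appendix C: Proof of Theorem 1.3

Let $\kappa=\lambda+(1-\lambda)/100$ and $H=\{k>\theta\}$. Apply theorem 1.5 with $c/2$ in place of $c$. There is $c_1>0$ such that $Q(H)$ and $P'(H)$ are at most $\xi=e^{-c_1n}$ for large $n$. All error terms below are uniform in $k$, $\theta$ and $P$.

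*Proof of (1.2).* Since $|k-\theta|\le2$, property 3 gives
$$\mathbb E_P(k-\theta)_++(1-\kappa)\,\mathbb E_Q(k-\theta)_-\le\mathbb E_P(k-\theta)_-+2\xi.$$
Moreover $\mathbb E_P(k-\theta)_-\le2P(k\le\theta)$ and $\mathbb E_Q(k-\theta)_+\le2\xi$. The left-hand side of (1.2) is therefore at most $4(P(k\le\theta)+\xi)/(1-\kappa)$, which suffices.

*Proof of (1.1).* Put $\gamma=\xi^{1/20}$, $\Delta=\theta+\gamma-k$ and $\tilde\Delta=\max(\Delta,\gamma)$. Then $\gamma\le\tilde\Delta\le3$ and $0\le\tilde\Delta-\Delta\le2\cdot1_H$.

We balance $\tilde\Delta$ in the manner of Sinkhorn (1964). The functional $\mathbb E_Q[f(x)f(y)\tilde\Delta(x,y)]-2\,\mathbb E\ln f$ attains its minimum over positive functions $f$ on $\mathcal A^n$. At the minimum,
$$f(x)\,\mathbb E_y[f(y)\tilde\Delta(x,y)]=1\quad\text{for all }x.$$
This implies $3(\mathbb Ef)^2\ge1$ and $\gamma f(x)\,\mathbb Ef\le1$, so $f\le2/\gamma$. Let
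$$R(x,y)=f(x)f(y)\Delta(x,y),\qquad\psi(x)=\mathbb E_yR(x,y).$$
Then $|R|\le12\gamma^{-2}$, and $R>0$ outside $H$. Also $0\le1-\psi(x)\le8\gamma^{-2}\,\mathbb E_y1_H(x,y)$, so that $\mathbb E|1-\psi|^6\le8^6\gamma^{-12}\xi=o(1)$. Define
$$K(x,y)=\frac{\psi(x)\psi(y)}{\mathbb E\psi}-R(x,y).$$

The matrix $R$ is a matrix of rank at most one minus a positive semidefinite matrix, so it has at most one positive eigenvalue. Its quadratic form takes the value $\mathbb E\psi>0$ at the vector $q^n$. It is therefore nonpositive on the $R$-orthogonal complement of $q^n$, which says that $K$ is a kernel. Furthermore $\mathbb E_QK=0$, and
$$K=1-R+\zeta,$$
where $\zeta$ tends to $0$ in $L^3(P)$ and in $L^3(P')$, by Hölder's inequality.

Under $P'$ we obtain $\|K_+\|_3\le1+12\gamma^{-2}\xi^{1/3}+o(1)=1+o(1)$. The pointwise powers $K^2$ and $K^3$ are kernels. By property 1 and Jensen's inequality, the mean of any kernel under $P'$ is at least its mean under $Q$, which is nonnegative. Hence $\mathbb E_{P'}K^3\ge0$, and
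$$\mathbb E_{P'}|K|^3\le2+o(1),\qquad\mathbb E_QK^2\le\mathbb E_{P'}K^2\le2$$
for large $n$. Property 3 now gives $\mathbb E_PK^2\le2$ and $\mathbb E_PK\le\kappa+o(1)$.

Let $p=P(k<\theta+\gamma)$. Outside this event $R\le0$, so $K\ge1+\zeta$. Applying the Cauchy-Schwarz inequality on the event itself, we get
$$\kappa+o(1)\ge1-p-\sqrt{2p}\ge1-(1+\sqrt2)\sqrt p.$$
Since $0.99^2/(1+\sqrt2)^2>1/6$, we have $p\ge(1-\lambda)^2/6$ for large $n$. Both claims hold with $c'=c_1/20$. ■

## Appendix D: Proofs of Theorem 1.7 and Proposition 1.8

*The upper bound.* Suppose that $k=\langle\phi,\phi\rangle$ has margin $\gamma>r^d$ at level $\exp(-n^\alpha)$, with threshold $\theta$. Then $|\theta|\le1$ for large $n$. Choose $\eta>0$ with $r^d+\eta<\gamma$ and $1-2^{1-d}+\eta<\alpha$. Let $F(y)$ be the list of counts for the patterns of lemma 1.13.

Draw $(x,y)$ from $P$, redraw $y$ from $q^n$ conditionally on $F(y)$, and call the resulting law $P'$. Each coordinate of $g=\phi-\mathbb E[\phi\mid F]$ is orthogonal to all functions of the counts, so its coefficients sum to zero on every cell. By (1.6), lemma 1.13 and the Cauchy-Schwarz inequality,
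$$\mathbb E_Pk-\mathbb E_{P'}k=\mathbb E_P\langle\phi(x),g(y)\rangle\le r^d+\eta.$$

The density of $P'$ with respect to $Q$ has second moment $\sum_a\mathbb E[P(F=a\mid x)^2]/P(F=a)$, which is at most the number of values of $F$. By (1.8) and the Cauchy-Schwarz inequality, $P'(k>\theta)\to0$. Thus $\mathbb E_{P'}k\le\theta+o(1)$, whereas $\mathbb E_Pk\ge\theta+\gamma-o(1)$. This contradiction proves the second part of theorem 1.7.

The first part follows from the next two lemmas.

**Lemma 1.15** *Fix $m$ in definition 1.6. A random string satisfies $\|\Gamma\|\le(\ln n)^{m+1}$ with probability $1-o(1)$. Moreover, the multiscale kernel $k$ satisfies*
$$Q\Big(k>\frac1{\ln n}\Big)\le\exp\Big(-\frac N{4\|e_1\|_\infty^2(\ln n)^{2m+4}}\Big).$$

**Proof** We use the trace method; Bandeira et al. (2025) give general bounds for random matrices of this kind. The quantity $W^p\operatorname{tr}\big((\Gamma^\top\Gamma)^p\big)$ is a sum over cyclic sequences of tuples $i^1,\dots,i^{2p}$, each belonging to a box. The tuples $i^{2l-1}$ and $i^{2l}$ have the same last position, and $i^{2l}$ and $i^{2l+1}$ lie in the same box. The summand is the product of $e_1(x_{i^l_j})$ over all *slots* $(l,j)$ with $j<m$.

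Group the slots that occupy the same position. A group has at most one slot from each tuple, and the summand has mean zero unless every group has at least two slots. Fix such a partition of the slots. We count the sequences that produce it.

Choose the box of $i^1$, and then $i^1,i^2,\dots$ in turn.

- For an odd tuple, the box is known. Choose its positions from left to right. There are at most $w_j$ choices for position $j\le m$.
- For an even tuple, the last position is known. Choose its positions from right to left. By (1.3), there are at most $w_j$ choices for position $j<m$.

A slot whose group has already appeared offers no choice. The count is therefore at most $Nw_m^p$ times the product of $w_j$ over the first slots of the groups. Running through the cycle backward gives the same bound with the last slots.

The first and last slots of a group are distinct. Taking the geometric mean of the two bounds, we find that the count is at most
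$$Nw_m^p\prod_{\text{slots }(l,j)}w_j^{1/2}=NW^p.$$
There are at most $(2pm)^{2pm}$ partitions, and $\|e_1\|_\infty\ge1$. Hence
$$\mathbb E\|\Gamma\|^{2p}\le N(2pm\|e_1\|_\infty)^{2pm}.$$
The first claim follows from Markov's inequality with $p=\lceil\ln n\rceil$.

For a unit vector $a$, we have $\langle a,\Phi(y)\rangle=\sum_ze_1(y_z)(\Gamma(y)a)_z$, and $(\Gamma(y)a)_z$ depends only on $y_1,\dots,y_{z-1}$. Applying Hoeffding's lemma one letter at a time gives, for every real $s$,
$$\mathbb E\exp\big(s\langle a,\Phi(y)\rangle-\tfrac12s^2\|e_1\|_\infty^2\|\Gamma(y)a\|^2\big)\le1.$$
For $t,\Lambda>0$ it follows that
$$\Pr\big(\langle a,\Phi(y)\rangle\ge t,\ \|\Gamma(y)\|\le\Lambda\big)\le\exp\Big(-\frac{t^2}{2\|e_1\|_\infty^2\Lambda^2}\Big).$$
Condition on $x$ with $\phi(x)\ne0$. The event $k>1/\ln n$ is contained in the event above for $a=\phi(x)$, $t=\sqrt{N/2}/\ln n$ and $\Lambda=(\ln n)^{m+1}$. ■

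**Lemma 1.16** *Under $P$, the multiscale kernel of depth $d$ converges in probability to $r^d$.*

**Proof** By Bernstein's inequality and a union bound, with probability $1-o(1)$,
$$|I_{h'}-I_h-(h'-h)/\mu|\le\sqrt{h'-h}\,\ln n+\ln^2n\qquad(0\le h<h'\le n),\tag{1.11}$$
and the same holds for $J$. Condition on such an alignment. Every interval in $[n]$ of length $w\ge w_d/2$ then contains $(\mu+o(1))w$ aligned positions. By (1.4), a spacing of at most $w_{j-1}$ between aligned positions changes by $o(w_j)$ from $x$ to $y$.

Count the tuples of a box $C$ that are aligned to a tuple of $C$, choosing one position at a time. There are at most $(\mu+o(1))w_j$ choices at step $j$. There are at least $(\mu-o(1))w_j$, because it suffices to avoid $o(w_j)$ values at each end of the allowed interval. The conditional mean of $\Phi_C(x)\Phi_C(y)$ is therefore $\lambda^d\mu^d+o(1)$, uniformly in $C$.

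A multilinear polynomial of degree $d$ in independent copies of a centered variable with finitely many values has $L^4$ norm at most $A^d$ times its $L^2$ norm, where $A$ depends only on that variable (O'Donnell, 2014, chapter 10). Since $\mathbb E\Phi_C^2=1$, the products $\Phi_C(x)\Phi_C(y)$ have bounded conditional second moments.

Each product involves only positions within $O(w_1)$ of $a_1w_1$, where $a_1$ is the first index of the box. Aligned positions differ by $o(w_1)$. So two products are conditionally independent when their first indices differ by more than a constant. The conditional variance of $\langle\Phi(x),\Phi(y)\rangle/N$ is thus $O(1/N_1)=o(1)$, and this ratio tends to $r^d$ in probability.

The same variance bound gives $\|\Phi(x)\|^2/N\to1$, and likewise for $y$. By lemma 1.15, neither feature vector is set to zero, with probability $1-o(1)$. ■

For the parameters (1.4), $N\ge n^{1-2^{-d}}/(\ln n)^{O(1)}$. Lemmas 1.15 and 1.16, with threshold $1/\ln n$, complete the proof of theorem 1.7. ■

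*Proof of proposition 1.8.* Start the recursion (1.4) from $w_0=\lfloor n/\ln^2n\rfloor$. Before these $d$ levels, insert a level with a single interval of width $n-dw_0$. Condition (1.3) holds with $m=d+1$, and again $N\ge n^{1-2^{-d}}/(\ln n)^{O(1)}$. Lemma 1.15 gives the required level.

Condition on $(i_0,j_0)$ and on an alignment satisfying (1.11). In the count of lemma 1.16, the first position now has $(\mu\tau+o(1))n$ choices. The conditional mean of $\langle\Phi(x),\Phi(y)\rangle/N$ is thus $\tau r^{d+1}+o(1)$.

To bound the variance, divide the range of the first position into $G=\lceil\ln n\rceil$ nearly equal intervals, and write $\Phi=\sum_a\Phi^a$ accordingly. The coordinates of $\Phi^a$ are centered and orthogonal, with variance $O(1/G)$. They depend only on letters within $dw_0=o(n/G)$ of interval $a$. Put
$$Z_{a,a'}=\langle\Phi^a(x),\Phi^{a'}(y)\rangle/N.$$

The alignment links the letters of $\Phi^a(x)$ and $\Phi^{a'}(y)$ for only $O(G)$ pairs $(a,a')$. Each of these terms has $L^2$ norm $O(1/G)$ and is independent of all but $O(1)$ of the other linked terms. Their sum has variance $O(1/G)$.

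In every other term the two vectors are independent, so its $L^2$ norm is $O(1/(G\sqrt N))$. These terms contribute $O(G/\sqrt N)=o(1)$ in total. The same argument with $y=x$ gives $\|\Phi\|^2/N\to1$ in probability. Together with lemma 1.15, this shows that the kernel tends to $\tau r^{d+1}$ in probability, uniformly in $(i_0,j_0)$. ■

## References

A. N. Amin, D. S. Marks, and E. N. Weinstein. Biological sequence kernels with guaranteed flexibility. *Journal of Machine Learning Research*, 26(216):1–63, 2025.

A. S. Bandeira, K. Lucca, P. Nizić-Nikolac, and R. van Handel. Matrix chaos inequalities and chaos of combinatorial type. In *Proceedings of STOC*, 2025.

I. Benjamini, G. Kalai, and O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. *Publications Mathématiques de l'IHÉS*, 90:5–43, 1999.

F. Comets and V. Vargas. Majorizing multiplicative cascades for directed polymers in random media. *ALEA*, 2:267–277, 2006.

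C. Cortes, P. Haffner, and M. Mohri. Rational kernels: Theory and algorithms. *Journal of Machine Learning Research*, 5:1035–1062, 2004.

R. Durbin, S. Eddy, A. Krogh, and G. Mitchison. *Biological Sequence Analysis*. Cambridge University Press, 1998.

D. Haussler. Convolution kernels on discrete structures. Technical Report UCSC-CRL-99-10, 1999.

N. Holden, R. Pemantle, and Y. Peres. Subpolynomial trace reconstruction for random strings and arbitrary deletion probability. arXiv:1801.04783, 2018.

R. Jeong and F. Pernice. The random subsequence model and uniform codes for the deletion channel. arXiv:2604.07234, 2026.

S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Mathematische Annalen*, 334:821–852, 2006.

H. Lodhi, C. Saunders, J. Shawe-Taylor, N. Cristianini, and C. Watkins. Text classification using string kernels. *Journal of Machine Learning Research*, 2:419–444, 2002.

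S. Mallat. Group invariant scattering. *Communications on Pure and Applied Mathematics*, 65:1331–1398, 2012.

B. Neyshabur, Y. Makarychev, and N. Srebro. Clustering, Hamming embedding, generalized LSH and the max norm. arXiv:1405.3167, 2014.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

R. O'Donnell, Y. Wu, and Y. Zhou. Optimal lower bounds for locality-sensitive hashing (except when $q$ is tiny). *ACM Transactions on Computation Theory*, 6(1), 2014.

OpenAI. Edit distance in $\ell_1$: Matching bounds up to constants in the exponent. Preprint, github.com/openai/math, 2026.

B. Schölkopf, J. Weston, E. Eskin, C. Leslie, and W. S. Noble. A kernel approach for learning from almost orthogonal patterns. In *Proceedings of ECML*, pages 511–528, 2002.

R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Annals of Mathematical Statistics*, 35:876–879, 1964.

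J.-P. Vert, H. Saigo, and T. Akutsu. Convolution and local alignment kernels. Published as "Local alignment kernels for biological sequences" in *Kernel Methods in Computational Biology*. MIT Press, 2004.

M. Yang. How much common order can a hash preserve? The LSH distortion of Ulam similarity. arXiv:2612.40672, 2027.
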